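\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ReLU}{\mathtt{ReLU}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title{When minimum-norm deep CNNs are close to GCNNs:\\ a criterion for sparse images and an exponential gap in sample complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

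\begin{abstract}
B\"okman and Kahl conjectured that CNNs trained on flip-invariant data end up close to group equivariant CNNs (GCNNs).
We study this question for the networks that weight decay prefers, with no bound on the width.
Our ReLU-networks have $L$ layers of $3\times3$ convolutions, global average pooling, a head with one hidden layer and unpenalized biases.
For any dataset of subexponential size that they can fit and that has $o(L/\log L)$ nonzero pixels per receptive field, we determine the leading order of the minimal weight norm as $L\to\infty$, both for CNNs and for GCNNs.
It is the value of an optimization problem in nine variables.
Under a nondegeneracy condition, all asymptotically norm-minimal CNNs approach GCNNs in relative weight distance if and only if all asymptotic minimizers of that problem are asymptotically symmetric. Both cases occur.
As a consequence, data augmentation and layerwise equivariance are exponentially incomparable, already for horizontal flips.
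On one invariant task, sufficiently wide CNNs minimizing the square loss with weight decay learn from $\mathrm{poly}(L)$ samples, while GCNNs need $e^{\Omega(L)}$.
With another invariant label on the same images, the roles are reversed.
\end{abstract}

\section{Introduction}

A symmetry can be given to a neural network through the architecture or through the data.
B\"okman and Kahl \cite{bk} found experimentally that the second route tends to reproduce the first: CNNs trained with horizontal flips come close to being GCNNs.
They conjectured that this holds for most SGD solutions.
Their argument is that a network and its flipped copy are equally good solutions, so that by the permutation conjecture of Entezari et al.\ \cite{entezari} the two should nearly agree after a reordering of channels.
They also described an obstruction for very small networks.
If a feature always appears together with its mirror image, then a network that is short of filters does better by detecting only one of the two.

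It is natural to expect this obstruction to vanish with growing width, since any CNN can be symmetrized by doubling its channels.
One would then also expect wide augmented CNNs and wide GCNNs to need comparable amounts of data.
We show that both expectations fail for the minimizers of a training objective with weight decay.
For deep networks on sparse images, we also characterize when such minimizers are close to GCNNs.

The main idea is that a deep CNN spends its weight norm on the shape of its receptive field.
The norms of the nine filter taps, averaged over the layers, determine a convex region outside of which pixels have exponentially small influence.
Conversely, on sparse images, everything inside this region can be read at essentially no further cost.
A GCNN has to pay for a symmetric region, whereas a CNN does not.
This gives the following results for networks with $L$ convolutional layers.
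\begin{itemize}
\item On sparse datasets of subexponential size, the minimal squared norm is $(c+o(1))L$ for CNNs and $(c^\tau+o(1))L$ for GCNNs. The numbers $c$ and $c^\tau$ are minima over a single nonnegative $3\times3$ kernel (Theorem~\ref{thm:cost}).
\item If moreover $c$ stays below $1/3$ by a fixed amount, then the relative distance from a nearly norm-minimal CNN to the GCNNs equals the asymmetry of a nearly optimal kernel, up to $o(1)$ (Theorem~\ref{thm:criterion}). The distance tends to zero on data without redundant features. It has a positive limit on simple data where mirrored features cooccur.
\item For two invariant labels on one image distribution, sufficiently wide CNNs and GCNNs that minimize the regularized square loss have polynomial versus exponential sample complexity in $L$, in opposite directions (Theorem~\ref{thm:samples}).
\end{itemize}

\subsection{Related work}

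\myparagraph{Layerwise equivariance}
GCNNs were introduced in \cite{cohen}.
Invariant shallow ReLU-networks are classified in \cite{agrawal}, and \cite{shahverdi} shows that equivariant networks with identifiable parameters are layerwise equivariant.
These results assume equivariance on the whole input space, which training does not enforce.
That equivariance can hurt at a fixed width or rank is shown in \cite[App.~C]{bk} and \cite{chen-drawback,chlon}.
We take the idea of cooccurring features from \cite[App.~C.1]{bk}, but impose no limit on width or rank.

\myparagraph{Augmentation versus equivariant architectures}
Averaging a predictor over a true symmetry does not increase its squared risk \cite{elesedy}.
Forms of equivalence between augmentation and equivariant architectures hold for linear steerable networks \cite{chen-zhu}, in the tangent kernel limit \cite{misof} and for shallow mean-field networks with suitable initialization \cite{maass}.
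In the other direction, equivariant stationary points can be unstable under augmented training \cite{nordenfors}, and linear group convolutions have a different implicit bias from fully connected layers \cite{gunasekar,lawrence}.
We know of no earlier exponential gap in sample complexity between augmented CNNs and GCNNs for a group of order two.

\myparagraph{The minimal norm of a network}
Minimal weight norms have been studied for shallow and parallel ReLU-networks \cite{savarese} and for linear CNNs \cite{gunasekar,dai,jagadeesan}.
The concavity that we use in Proposition~\ref{prop:local} is familiar from this literature.
Closest to our approach are the large-depth analyses of Jacot \cite{jacot} and of Wen and Jacot \cite{wen}, who also deduce the structure of most layers from near-equality in a norm bound.
The latter work treats CNNs with full-size filters on images of fixed size.
We use local filters and let the images grow with the depth.
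The link between receptive fields and random walks appears in \cite{luo}, at the Gaussian scale $\sqrt L$.
Our regions have scale $L$, and are the limit shapes known from branching random walks \cite{biggins}.

\subsection{Limitations}

We analyze minimizers and not SGD trajectories, so we do not settle the conjecture of \cite{bk} as literally stated.
Proposition~\ref{prop:local} covers all local minimizers in one example.
The other results concern global or nearly norm-minimal solutions at large depth.
We use one input channel, stride one and circular padding, with no normalization layers or skip connections.
Biases are not penalized, and they can be exponentially large in our constructions.
Sparsity is needed for our upper bound on the norm, but not for the lower bound.
Finally, relative weight distance is an average over layers.
When it tends to zero, $o(L)$ layers may still be far from equivariant, and we do not claim that the interpolation barrier vanishes.

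\section{Layerwise equivariance under weight decay}
\label{sec:setup}

Fix a depth $L\ge3$. Let $B_j=\{-j,\dots,j\}^2$, and call the elements of $T=B_1$ \emph{taps}.
An image is a map $x:(\Z/N\Z)^2\to\{0,\frac1L,\dots,1\}$, where $N>2L$.
The flip $\tau(p_1,p_2)=(-p_1,p_2)$ acts on images and filters by precomposition.
Unmarked norms are Euclidean or Frobenius norms, and $C$ denotes an absolute constant that may change between occurrences.

A CNN with parameters $\theta$ computes $h_0=x$ and
\begin{equation}\label{eq:net}
h_j(z)=\ReLU\Big(\sum_{t\in T}W_j[t]\,h_{j-1}(z+t)+b_j\Big),\qquad
f_\theta(x)=a^T\ReLU\big(U\bar h(x)+b\big)+b',
\end{equation}
where $1\le j\le L$ and $\bar h(x)=N^{-2}\sum_z h_L(z)$.
All widths are arbitrary.
The vector $h_L(z)$ is a function $F(w)$ of the \emph{window} $w=x(z+\cdot)|_{B_L}$.
We write $\|\theta\|^2=\sum_j\|W_j\|^2+\|U\|^2+\|a\|^2$.

The flipped network $\tau\theta$ has filters $W_j[\tau t]$ and computes $f_\theta(\tau x)$.
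The network is a \emph{GCNN} if there are permutation matrices $P_0=1,P_1,\dots,P_{L+1}$ with $P_j^2=I$ such that
\begin{equation}\label{eq:gcnn}
W_j[\tau t]=P_jW_j[t]P_{j-1},\quad P_jb_j=b_j,\quad U=P_{L+1}UP_L,\quad P_{L+1}b=b,\quad P_{L+1}a=a.
\end{equation}
We let $\Delta(\theta)$ be the minimum of $\|\theta-\theta'\|/\|\theta\|$ over all GCNNs $\theta'$ with the same widths as $\theta$.

A \emph{dataset} $X$ is a finite set of images with labels $y(x)\in\{-1,1\}$.
It is always augmented, meaning that $\tau X=X$ and $y(\tau x)=y(x)$.
The training objective is\footnote{At fixed widths, minimizers exist. The weights are bounded on sublevel sets. The biases can then be bounded layer by layer, because a channel that is always on or always off on $X$ can have its bias moved to the edge of that range, with compensation in the next layer.}
\begin{equation}\label{eq:objective}
\sum_{x\in X}\big(f_\theta(x)-y(x)\big)^2+\lambda\|\theta\|^2,\qquad\lambda>0.
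\end{equation}

We begin with an example in which extra width does not restore the symmetry.

\begin{example}\label{ex:dots}
Let $N=100L^2$. A \emph{dot} is a nonzero pixel.
For nonzero $p\in B_L$, a \emph{$p$-pair} consists of two equally bright dots at $z+p$ and $z-p$.
Whenever we build an image from pairs and single dots, we keep different pieces at $\ell^\infty$-distance greater than $2L$.
Each window then meets at most one piece, so the output of any CNN depends only on the list of pieces.

Suppose $p_1p_2\ne0$. Let $x_+$ consist of a $p$-pair and a $\tau p$-pair, and let $x_-$ consist of four single dots, all of brightness $1$.
The dataset $X_p$ contains $x_+,\tau x_+$ with label $1$ and $x_-,\tau x_-$ with label $-1$.
Every CNN is exactly flip-invariant on $X_p$.
\end{example}

\begin{proposition}\label{prop:local}
Remove the convolutional biases from \eqref{eq:net} and use the affine head $f_\theta=a^T\bar h+b'$.
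Let $X=X_{(L,L)}$, with any $L\ge3$, any widths and any $\lambda>0$.
At every local minimizer of \eqref{eq:objective}, either all filters are supported on the taps $\pm(1,1)$ or all are supported on $\pm(-1,1)$.
Averaging $\theta$ with any channel permutation of $\tau\theta$ multiplies $|f_\theta(x_+)-f_\theta(x_-)|$ by at most $2^{1-L}$.
For small $\lambda$, this difference is nonzero at the global minimizers.
\end{proposition}

\begin{proof}
Let $p=(L,L)$, and let $e_p$ be the window with one unit dot at $p$.
Only one window contains both dots of a given pair, and $F(0)=0$. Hence
\[
f_\theta(x_+)-f_\theta(x_-)=g_1+g_2,\qquad g_i=N^{-2}a^TD_i,\qquad D_1=F(e_p+e_{-p})-F(e_p)-F(e_{-p}),
\]
where $D_2$ is defined in the same way from $\tau p$.
A corner of $B_L$ is joined to the center by only one path of $L$ taps.
So $D_1$ depends only on the weights at $\pm(1,1)$ and $D_2$ only on those at $\pm(-1,1)$.
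Both are positively homogeneous of degree $L$.

Since $b'$ is free, a local minimizer locally minimizes $\|\theta\|$ with $g_1+g_2$ held fixed.
Thus all weights off the corner taps vanish, and so do those of diagonal $i$ if $g_i=0$.
Suppose that $g_1g_2\ne0$, and let $n_1,n_2>0$ be the squared norms of the two diagonals.
Scaling them by $(1+s/g_1)^{1/L}$ and $(1-s/g_2)^{1/L}$ preserves $g_1+g_2$.
Their total squared norm becomes $n_1(1+s/g_1)^{2/L}+n_2(1-s/g_2)^{2/L}$.
This is strictly concave in $s$, which contradicts local minimality.

Say that only the first diagonal is used. Minimality also makes $a$ a multiple of $D_1$.
After averaging, $D_1$, $D_2$ and $a$ become $2^{-L}D_1$, $2^{-L}PD_1$ and $(a+Pa)/2$, where $P$ is a permutation matrix.
The Cauchy--Schwarz inequality gives the factor $2^{1-L}$.

Finally, take one channel with weights $1,1$ at $\pm(1,1)$ in the first $L-1$ layers and $1,-1$ in the last.
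Then $D_1=-1$ and $D_2=0$, so the data can be interpolated.
For small $\lambda$ this beats every network that is constant on $X$.
\end{proof}

The filters of these minimizers are orthogonal to those of every permuted flipped copy.
We now return to the architecture \eqref{eq:net} and ask what happens on general data.

\subsection{From weight norms to receptive field shapes}

A \emph{kernel} is a vector $k\in[0,\infty)^T$. It is \emph{symmetric} if $\tau k=k$.
The \emph{profile} of layer $j$ is the kernel $k_j$ with entries $\|W_j[t]\|$, and the \emph{mean profile} of the network is $\bar k=\frac1L\sum_jk_j$.
The profiles of a GCNN are symmetric by \eqref{eq:gcnn}. For any CNN,
\begin{equation}\label{eq:variance}
\frac{\|\theta\|^2}{L}=\|\bar k\|^2+\frac1L\sum_j\|k_j-\bar k\|^2+\frac{\|U\|^2+\|a\|^2}{L}.
\end{equation}

\begin{definition}
For a kernel $k$ and $\xi,v\in\R^2$, put
\[
Z_k(\xi)=\sum_{t\in T}k_te^{\xi\cdot t},\qquad I_k(v)=\inf_\xi\big(\log Z_k(\xi)-\xi\cdot v\big).
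\]
The \emph{shape} of $k$ is $S(k)=\{v:I_k(v)\ge0\}$, and $A(k)=\Z^2\cap L\,S(k)$.
For $A\subset B_L$, the \emph{$A$-histogram} of an image is the distribution of $x(z+\cdot)|_A$ for uniformly random $z$.
We write $x\sim_kx'$ if the $A(k)$-histograms of $x$ and $x'$ agree.
The kernel \emph{separates} $X$ if $x\sim_kx'$ implies $y(x)=y(x')$ for $x,x'\in X$.
\end{definition}

\begin{lemma}\label{lem:shape}
Let $\one$ be the kernel with all entries $1$.
\begin{enumerate}[(i)]
\item $S(k)$ is a compact convex subset of $[-1,1]^2=S(\one)$, and $S(\tau k)=\tau S(k)$. For $0<\eta<1$ we have $(1-\eta)S(k)+\eta S(k')\subset S((1-\eta)k+\eta k')$.
\item If $S(k)\neq\emptyset$, then $\|k\|\ge1/3$. For each $c_0<1/3$ there is $\delta>0$ such that $\|k\|^2\le c_0$ implies $S(k)\subset[-1+\delta,1-\delta]^2$.
\item If $v\in S(k)$, then some probability vector $q$ on the support of $k$ has mean $v$ and satisfies $\sum_tq_t\log(k_t/q_t)\ge0$.
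\item If all entries of $k$ are positive, then on $(-1,1)^2$ the function $I_k$ is locally Lipschitz and the infimum defining it is attained.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The shape is an intersection of closed half-planes.
The other claims follow from $Z_k(\xi)\le Z_k(0)e^{|\xi|_1}$, $Z_\one(\xi)\ge e^{|\xi|_1}$, $Z_{\tau k}(\xi)=Z_k(\tau\xi)$ and $Z_{(1-\eta)k+\eta k'}\ge Z_k^{1-\eta}Z_{k'}^\eta$.

(ii) A nonempty shape forces $1\le Z_k(0)\le3\|k\|$.
For the second claim, $Z_k((s,0))^2\le3c_0(e^{2s}+1+e^{-2s})<e^{2s}$ for a fixed large $s$.
This bounds $v_1$ away from $1$, and the other three sides are treated alike.

(iii) The Gibbs formula states that $\log Z_k(\xi)=\max_q\sum_tq_t(\xi\cdot t+\log(k_t/q_t))$.
Exchange $\inf_\xi$ and $\max_q$ by the minimax theorem. The inner infimum is $-\infty$ unless $q$ has mean $v$.

(iv) The function being minimized is at least $\log\min_tk_t+(1-|v|_\infty)|\xi|_1$, so the infimum is finite and attained.
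A finite concave function on an open set is locally Lipschitz.
\end{proof}

The next lemma says that a network is almost blind outside the shape of its mean profile.
We will also need a version that detects cancellation between taps. Define
\begin{equation}\label{eq:psi}
M_j(\xi)=\max_{\omega\in\R^2}\Big\|\sum_tW_j[t]e^{(\xi+i\omega)\cdot t}\Big\|_{\mathrm{op}}\le Z_{k_j}(\xi),
\qquad
\psi_\theta(\xi)=\Big(\prod_jM_j(\xi)\Big)^{1/L}\le Z_{\bar k}(\xi).
\end{equation}
The last inequality is the AM--GM inequality.

\begin{lemma}\label{lem:blind}
Let $\eta\in\R$ and let $k$ be a kernel.
Suppose that for each $p\in B_L\setminus A(k)$ there is $\xi$ with $\psi_\theta(\xi)\le e^{-\eta+\xi\cdot p/L}$.
Then $x\sim_kx'$ implies
\[
\|\bar h(x)-\bar h(x')\|\le18L^2e^{-\eta L},\qquad|f_\theta(x)-f_\theta(x')|\le9L^2e^{-\eta L}\|\theta\|^2.
\]
The hypothesis always holds for $k=e^\eta\bar k$.
\end{lemma}

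\begin{proof}
Let two windows $w,w'$ differ only at $p$. Extend them by zero to $\Z^2$ and run the convolutional layers on both.
The difference $d_j$ of the $j$th feature maps has finite support.
Put $\|d\|_\xi^2=\sum_ze^{-2\xi\cdot z}\|d(z)\|^2$.
By Plancherel's theorem, the linear part of layer $j$ has operator norm at most $M_j(\xi)$ for this norm.
Since $\ReLU$ is $1$-Lipschitz,
\[
\|F(w)-F(w')\|=\|d_L(0)\|\le\|d_L\|_\xi\le\psi_\theta(\xi)^L\|d_0\|_\xi\le\psi_\theta(\xi)^Le^{-\xi\cdot p}.
\]
Erasing the at most $9L^2$ pixels outside $A(k)$, one at a time, therefore changes $F$ by at most $9L^2e^{-\eta L}$.
After erasure, the windows of $x$ and $x'$ have the same distribution. This gives the first bound.
The second follows because the head has Lipschitz constant at most $\|a\|\|U\|\le\|\theta\|^2/2$.
If $p\notin A(e^\eta\bar k)$, then $e^\eta Z_{\bar k}(\xi)<e^{\xi\cdot p/L}$ for some $\xi$, and \eqref{eq:psi} gives the hypothesis.
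\end{proof}

There is a converse for sparse images.
Call $X$ \emph{$r$-sparse}, where $r\ge1$, if each window of each image in $X$ has at most $r$ nonzero pixels. For the least such $r$, put
\[
\varepsilon(X)=\frac{r\log L+\log(N|X|)}{L}.
\]

\begin{proposition}\label{prop:interp}
Suppose that $\varepsilon(X)\le1/2$ and that $k$ separates $X$, with $1/3\le\|k\|\le4$.
Then some CNN of width at most $|X|N^2$ satisfies $f_\theta=y$ on $X$ and
\[
\|\theta\|^2\le L\big(\|k\|^2+C\varepsilon(X)\big).
\]
If $k$ is symmetric, the same holds for a GCNN of width at most $2|X|N^2$.
\end{proposition}

The proof is in Appendix~\ref{app:interp}.
To reach the constant $\|k\|^2$, we use a single channel in almost all layers.
This channel superimposes dots whose contributions differ by exponential factors.
We show that the last $2r$ layers can nevertheless recover everything inside the shape.

We say that $\theta$ \emph{fits} $X$ if $y(x)f_\theta(x)\ge1/2$ on $X$.
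Let $R(X)$ and $R^\tau(X)$ be the infima of $\|\theta\|^2$ over fitting CNNs and fitting GCNNs, of all widths. Put
\begin{equation}\label{eq:c}
c(X)=\min\{\|k\|^2:k\text{ separates }X\},\qquad c^\tau(X)=\min\{\|k\|^2:k=\tau k\text{ separates }X\}.
\end{equation}
We assume from now on that both labels occur and that some kernel separates $X$.
The latter is necessary for any CNN to fit $X$.
The minima are then attained, since separation is monotone in $A(k)$ and each condition $A\subset A(k)$ is closed.
By Lemma~\ref{lem:shape}, $1/9\le c(X)\le c^\tau(X)\le9$.

\begin{theorem}\label{thm:cost}
If $L>90$ and $\varepsilon(X)\le1/2$, then
\[
\Big|\frac{R(X)}L-c(X)\Big|\le C\varepsilon(X),\qquad\Big|\frac{R^\tau(X)}L-c^\tau(X)\Big|\le C\varepsilon(X).
\]
\end{theorem}

\begin{proof}
The upper bounds follow from Proposition~\ref{prop:interp}.
For the lower bounds, let $\theta$ fit $X$. We may assume that $\|\theta\|^2\le10L$.
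Apply Lemma~\ref{lem:blind} with $\eta=4(\log L)/L$ and $k=e^\eta\bar k$.
If $x\sim_kx'$, then the outputs differ by at most $90/L<1$, so the labels agree.
Thus $e^\eta\bar k$ separates $X$, and \eqref{eq:variance} gives $\|\theta\|^2/L\ge e^{-2\eta}c(X)$.
For a GCNN, $\bar k$ is symmetric, so the same holds with $c^\tau(X)$.
\end{proof}

\section{The GCNN conjecture and its connection to optimal kernels}

Consider a sequence of datasets $X_L$ with $\varepsilon(X_L)\to0$ as $L\to\infty$.
A sequence of CNNs $\theta_L$, of any widths, is \emph{optimal} if $\theta_L$ fits $X_L$ and $\|\theta_L\|^2=(1+o(1))R(X_L)$.
A sequence of kernels $k^{(L)}$ is \emph{optimal} if $k^{(L)}$ separates $X_L$ and $\|k^{(L)}\|^2=c(X_L)+o(1)$.
In both definitions we disregard finitely many $L$.

Global minimizers of \eqref{eq:objective} form an optimal sequence if $0<\lambda\le1/(40L)$ and all hidden widths are at least $|X_L|N^2$.
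Indeed, compare such a minimizer with the interpolant of Proposition~\ref{prop:interp}.
Its norm is no larger, and its total squared error is at most $10L\lambda\le1/4$.

The analogue of the conjecture of \cite{bk} for these solutions is that $\Delta(\theta_L)\to0$.
We measure the asymmetry of a kernel by
\[
\alpha(k)=\frac{\|k-\tau k\|}{2\|k\|}.
\]

\begin{theorem}\label{thm:criterion}
Let $\varepsilon(X_L)\to0$, and let $\theta_L$ be an optimal sequence of CNNs with mean profiles $\bar k$.
\begin{enumerate}[(a)]
\item The mean profiles are within $o(1)$ of an optimal sequence of kernels. Conversely, every optimal sequence of kernels is within $o(1)$ of the mean profiles of some optimal sequence of CNNs.
\item We have $\Delta(\theta_L)\ge\alpha(\bar k)-o(1)$. If $\limsup c(X_L)<1/3$, then $\Delta(\theta_L)=\alpha(\bar k)+o(1)$.
\item Suppose that $\liminf\alpha(\bar k)>0$. Then there is $\gamma>0$ with the following property for all large $L$. The average of $\theta_L$ and any channel permutation of $\tau\theta_L$ gives outputs within $e^{-\gamma L}$ of each other to some two images in $X_L$ with opposite labels.
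\end{enumerate}
In particular, if $\limsup c(X_L)<1/3$, then $\Delta(\theta_L)\to0$ for all optimal sequences of CNNs if and only if $\alpha(k^{(L)})\to0$ for all optimal sequences of kernels.
\end{theorem}

The condition $\limsup c(X_L)<1/3$ keeps the optimal shapes away from the edge of the receptive field.
It holds whenever the $B_{\lfloor L/2\rfloor}$-histograms distinguish the two classes, as we note after Lemma~\ref{lem:pairs}.

\begin{proof}
(a) As in the proof of Theorem~\ref{thm:cost}, the kernel $L^{4/L}\bar k$ separates $X_L$.
Since $\|\theta_L\|^2/L=c(X_L)+o(1)$, equation \eqref{eq:variance} gives
\begin{equation}\label{eq:concentration}
\|\bar k\|^2=c(X_L)+o(1),\qquad\frac1L\sum_j\|k_j-\bar k\|^2\to0.
\end{equation}
For the converse, take the network built from $k^{(L)}$ in Appendix~\ref{app:interp}.
It is optimal, and all its layers have the same norm, which must therefore be $\|k^{(L)}\|+o(1)$.
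All but $2r=o(L)$ of its profiles are proportional to $k^{(L)}+\one/L$.
So its mean profile is $k^{(L)}+o(1)$.

(b) If $\theta'$ has the same widths and has profiles $k'_j$, then
\begin{equation}\label{eq:profiledist}
\|\theta_L-\theta'\|^2\ge\sum_j\|k_j-k_j'\|^2\ge L\|\bar k-\bar k'\|^2.
\end{equation}
For a GCNN $\theta'$, the kernel $\bar k'$ is symmetric, so $\|\bar k-\bar k'\|\ge\frac12\|\bar k-\tau\bar k\|$.
With \eqref{eq:concentration}, this proves the inequality.
The reverse inequality requires control of the weight matrices themselves, and is proved in Appendix~\ref{app:rigid}.

(c) Let $\theta'$ be a channel permutation of $\tau\theta_L$. It has norm $\|\theta_L\|$ and mean profile $\tau\bar k$.
By the parallelogram law and \eqref{eq:profiledist}, the average has squared norm at most
\[
\|\theta_L\|^2-\tfrac L4\|\bar k-\tau\bar k\|^2\le L\big(c(X_L)-\delta\big)
\]
for some fixed $\delta>0$.
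For a small fixed $\eta>0$, the mean profile of the average multiplied by $e^\eta$ therefore does not separate $X_L$.
Now apply Lemma~\ref{lem:blind} and take $\gamma=\eta/2$.
\end{proof}

\subsection{Redundant and cooccurring features}

Call $X$ \emph{irredundant} if any two images with opposite labels can be told apart in only one way.
Precisely, for each such pair there should be a set $E\subset\Z^2$ such that, for all $A\subset B_L$, the two $A$-histograms differ exactly when $A$ contains a translate of $E$.

\begin{corollary}\label{cor:irredundant}
Let $X_L$ be irredundant, with $\varepsilon(X_L)\to0$ and $\limsup c(X_L)<1/3$.
Then $\Delta(\theta_L)\to0$ for every optimal sequence of CNNs.
\end{corollary}

\begin{proof}
Let $k=k^{(L)}$ be optimal and put $k^s=(k+\tau k)/2$.
Since $X_L$ is augmented, $\tau k$ separates it as well.
So for each of the sets $E$ there are $z,z'\in\Z^2$ with $E+z\subset LS(k)$ and $E+z'\subset LS(\tau k)$.
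Lemma~\ref{lem:shape}(i) gives $E+(z+z')/2\subset LS(k^s)$.

It remains to round the translation to an integer vector.
Take $\delta$ from Lemma~\ref{lem:shape}(ii) and put $\eta=1/(\delta L)$.
The shape of $(1-\eta)k^s+\eta\one$ contains $(1-\eta)S(k^s)+\eta[-1,1]^2$, and hence all points within $\ell^\infty$-distance $1/L$ of $S(k^s)$.
This kernel therefore separates $X_L$, and
\[
c(X_L)\le\|k^s\|^2+o(1)=\|k\|^2-\tfrac14\|k-\tau k\|^2+o(1).
\]
Thus $\alpha(k)\to0$, and Theorem~\ref{thm:criterion} applies.
\end{proof}

For pairs of dots, the problems \eqref{eq:c} can be solved explicitly.
We say that $k$ \emph{sees} $p$ if $A(k)$ contains a translate of $\{p,-p\}$.
If $k$ does not see $p$, then replacing a $p$-pair by two single dots of the same brightness leaves the $A(k)$-histogram unchanged.
If it does, then the histogram reveals the pair and its brightness.
For $v\in(-1,1)^2$, define
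\[
c_v=\max_{\xi\in\R^2}\frac{e^{2\xi\cdot v}}{\sum_t\cosh^2(\xi\cdot t)},\qquad
c^\tau_v=\max_{\xi\in\R^2}\frac{e^{2\xi\cdot v}}{\sum_t\cosh^2(\xi_1t_1)\cosh^2(\xi_2t_2)}.
\]

\begin{lemma}\label{lem:pairs}
Fix $v\in(-1,1)^2$ and let $p=\lfloor Lv\rfloor$ coordinatewise.
There are a constant $C_v$, a positive kernel $\kappa_v$ with $\|\kappa_v\|^2=c_v$, and a positive symmetric kernel $\kappa^\tau_v$ with $\|\kappa_v^\tau\|^2=c_v^\tau$, such that the following hold for large $L$.
\begin{enumerate}[(i)]
\item For $\kappa\in\{\kappa_v,\kappa_v^\tau\}$, we have $\pm v\in S(\kappa)$ and $\pm p\in A((1+C_v/L)\kappa)$.
\item If $k$ sees $p$, then $\|k\|^2\ge c_v+\|k-\kappa_v\|^2-C_v/L$. If $k$ is also symmetric, then $\|k\|^2\ge c_v^\tau-C_v/L$.
\item If $v_1v_2\ne0$, then $\kappa_v$ is not symmetric and $c_v<c_v^\tau$.
\item If $|v|_\infty\le1/2$, then $c_v^\tau\le1/4$. If $v_2=0$, then $c_v=c_v^\tau$, and this number takes every value in $(1/9,1/3)$ as $v_1$ ranges over $(0,1)$.
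\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:pairs}.
By symmetry and convexity, the shape of $\kappa^\tau_{(1/2,1/2)}$ contains $[-\frac12,\frac12]^2$.
Hence $c(X)\le1/4$ whenever the $B_{\lfloor L/2\rfloor}$-histograms distinguish the classes.

\begin{corollary}\label{cor:cooccur}
Let $0<|v_1|,|v_2|\le1/2$, and let $X_L=X_{\lfloor Lv\rfloor}$ be the dataset of Example~\ref{ex:dots}. Then
\[
R(X_L)/L\to c_v,\qquad R^\tau(X_L)/L\to c^\tau_v>c_v,\qquad\Delta(\theta_L)\to\alpha(\kappa_v)>0
\]
for every optimal sequence $\theta_L$, and the conclusion of Theorem~\ref{thm:criterion}(c) holds.
\end{corollary}

\begin{proof}
A kernel $k$ separates $X_L$ exactly when $k$ or $\tau k$ sees $p=\lfloor Lv\rfloor$.
By Lemma~\ref{lem:pairs}, $c(X_L)\to c_v<1/3$ and $c^\tau(X_L)\to c_v^\tau$, and optimal kernels approach the set $\{\kappa_v,\tau\kappa_v\}$.
Apply Theorems~\ref{thm:cost} and~\ref{thm:criterion}.
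\end{proof}

Now remove the $\tau p$-pair from $x_+$ and two of the dots from $x_-$, and augment again.
The resulting dataset is irredundant, with $c(X_L)\le c_v^\tau+o(1)$, so Corollary~\ref{cor:irredundant} gives $\Delta(\theta_L)\to0$.
Both datasets contain the same two oriented features.
The optimal networks approach GCNNs when these features appear in different images, and stay away from GCNNs when they appear in the same image.

\section{Data augmentation versus GCNNs}

Corollary~\ref{cor:cooccur} shows that an oblique pair is more expensive for a GCNN than for a CNN.
A horizontal pair costs the same for both, and we can place its cost strictly between the two.
The two model classes then disagree on which feature is cheaper.
Each prefers to memorize exponentially many samples through its cheaper feature rather than pay for the other one.

\begin{theorem}\label{thm:samples}
There are constants $C,\gamma>0$ such that, for every large $L$, there are a distribution $\mu$ on $2$-sparse images of side $N=100L^2$ and two $\pm1$-valued labels $y,y'$ with the following properties.
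The distribution and both labels are invariant under flips and translations, and every CNN is exactly flip-invariant on the support of $\mu$.

Draw $n\le e^{\gamma L}$ independent images, label them by $y$ or by $y'$, and add their flips.
Let $0<\lambda\le1/(40L)$, and let all hidden layers have any common width $m\ge4nN^2$.
With probability at least $1-e^{-\gamma L}$, all minimizers of \eqref{eq:objective} over CNNs and over GCNNs of this width have mean squared errors under $\mu$ that satisfy
\begin{center}
\begin{tabular}{lcc}
\toprule
 & CNN with augmentation & GCNN\\
\midrule
label $y$ & $\le L^C/\sqrt n$ & $\ge1-e^{-\gamma L}$\\
label $y'$ & $\ge1-e^{-\gamma L}$ & $\le L^C/\sqrt n$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

For comparison, the constant prediction $0$ has error $1$.
We describe the distribution here and give the proof in Appendix~\ref{app:samples}.
Let $v=(\frac12,\frac12)$. By Lemma~\ref{lem:pairs}, there is $v'=(v_1',0)$ with $0<v_1'<1$ and
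\begin{equation}\label{eq:order}
c_v<c_{v'}=c^\tau_{v'}<c^\tau_v.
\end{equation}
Put $p=\lfloor Lv\rfloor$ and $p'=\lfloor Lv'\rfloor$.
Draw $u,u'\in\{-1,1\}^L$ uniformly and independently.
For each $i=1,\dots,L$, the image has six dots of brightness $i/L$.
Four of them form a $p$-pair and a $\tau p$-pair if $u_i=1$, and are single otherwise.
The other two form a $p'$-pair if $u_i'=1$, and are single otherwise.
The pieces are placed uniformly at random, subject to the spacing in Example~\ref{ex:dots}.
The labels are $y=u_1$ and $y'=u_1'$.

The theorem is consistent with the benefit of group averaging \cite{elesedy}.
All the predictors involved are already invariant on the data, so averaging does not change their errors.
The equivariance constraint matters because it changes which invariant function has the smallest norm.

\section{Conclusions and future work}

For deep CNNs on sparse images, we reduced norm minimization over all widths to a problem about one $3\times3$ kernel.
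When the optimal cost per layer stays below $1/3$, the symmetry of the solutions of this problem decides whether the optimal networks approach GCNNs.
In this regime, symmetry can only break if the data offer a choice between features.
Cooccurring mirror images provide such a choice.
The resulting difference in cost can make either augmentation or layerwise equivariance exponentially more data efficient than the other.

It remains open whether SGD reaches these solutions in polynomial time.
It would also be useful to have an analogue of \eqref{eq:c} for dense textures, and for networks with downsampling or skip connections.

\appendix

\section{Proof of Proposition~\ref{prop:interp}}
\label{app:interp}

Fix a kernel $k$ with $1/3\le\|k\|\le4$.
Put $k'=k+\one/L$, whose entries lie in $[1/L,5]$, and write $Z=Z_{k'}$.
Define $K_j$ by $Z(\xi)^j=\sum_pK_j(p)e^{\xi\cdot p}$.
Images are nonnegative, so $j$ bias-free one-channel layers with filter $k'$ compute $h_j(z)=\sum_pK_j(p)x(z+p)$.

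We first use the method of types to show that dots inside the shape lose at most a polynomial factor.

\begin{lemma}\label{lem:types}
If $p\in A(k)$, then $K_L(p)\ge L^{-C}$.
\end{lemma}

\begin{proof}
Take $q$ from Lemma~\ref{lem:shape}(iii) for $v=p/L$. All products below run over the support of $q$.
Write $Lq_t=m_t+\rho_t$ with $m_t\in\Z$ and $0\le\rho_t<1$.
Then $\ell=\sum_t\rho_t$ is an integer and $\ell\le8$.
The integer vector $p-\sum_tm_tt=\sum_t\rho_tt$ lies in $B_\ell$, so it is a sum of $\ell$ taps.
Count the paths that use each tap $t$ exactly $m_t$ times, in any order, and then finish with these $\ell$ taps. This gives
\[
K_L(p)\ge L^{-8}\,\frac{(L-\ell)!}{\prod_tm_t!}\prod_t(k'_t)^{m_t}.
\]
We have $(L-\ell)!\ge L^{-8}(L/e)^{L-\ell}$ and $m_t!\le eL\,(Lq_t/e)^{m_t}$. Hence
\[
K_L(p)\ge L^{-C}\prod_t(k_t'/q_t)^{m_t}=L^{-C}\prod_t(k'_t/q_t)^{Lq_t}\prod_t(q_t/k_t')^{\rho_t}.
\]
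The first product on the right is at least $1$ by the choice of $q$.
Each factor of the second is at least $(\rho_t/(5L))^{\rho_t}\ge1/(10L)$.
\end{proof}

The next lemma is the usual memorization argument by random projection.

\begin{lemma}\label{lem:project}
Let $\phi_1,\dots,\phi_M\in\R^d$ and $g_1,\dots,g_M\in[-1,1]$.
Suppose that $|\phi_i-\phi_j|_\infty\ge\delta>0$ whenever $g_i\ne g_j$.
Then there are $\nu\in[-1,1]^d$ and numbers $a_0,a_i,\beta_i$, with $|a_i|\le4M^2/\delta$ for $i\ge1$, such that
\[
g_j=a_0+\sum_{i=1}^Ma_i\ReLU(\nu\cdot\phi_j-\beta_i)\qquad\text{for all }j.
\]
\end{lemma}

\begin{proof}
Draw $\nu$ uniformly. If $g_i\neq g_j$, conditioning on all but one coordinate shows that $|\nu\cdot(\phi_i-\phi_j)|<\delta/M^2$ has probability at most $M^{-2}$.
So some $\nu$ avoids all these events.
The piecewise linear interpolant of the points $(\nu\cdot\phi_j,g_j)$ is then well defined, and its slopes are at most $2M^2/\delta$ in absolute value.
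Let $\beta_i$ be its knots and $a_i$ its changes of slope.
\end{proof}

The main step isolates one dot with a polynomial weight, as is done in sequence reconstruction \cite{kr}.
The point is that a polynomial weight of degree $J$ can be produced by changing only $J$ layers.

\begin{lemma}\label{lem:window}
Let $2\le2r<L$, and let $\mathcal W$ be a set of $M$ windows, each with at most $r$ nonzero pixels.
Let $g:\mathcal W\to[-1,1]$ depend only on the restriction to $A(k)$.
Then there are $L$ convolutional layers of width at most $\max(M,(2L+1)^2)$, a vector $a'$ and a number $a_0'$ such that
\[
a'\cdot F(w)+a_0'=g(w)\ \text{ on }\mathcal W,\qquad\|a'\|\prod_j\|W_j\|\le\|k\|^L(ML^r)^C.
\]
The first $L-2r$ layers have one channel, filter $k'$ and no bias.
\end{lemma}

\begin{proof}
Put $J=2r$. The outputs of the first $L-J$ layers at the offsets $s\in B_J$ form the vector
\[
\Phi(w)_s=\sum_pK_{L-J}(p-s)\,w(p).
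\]
We claim that $|\Phi(w)-\Phi(w')|_\infty\ge L^{-Cr}$ if $w,w'\in\mathcal W$ differ at some $p^*\in A(k)$.

The difference $d=w-w'$ has at most $J$ nonzero entries.
For each $p\ne p^*$ in its support, choose a coordinate $i(p)$ in which $p$ and $p^*$ differ.
Let $\Pi(z)=\prod_p(z_{i(p)}-p_{i(p)})$.
This polynomial has degree less than $J$, vanishes on the support of $d$ except at $p^*$, and satisfies $|\Pi(p^*)|\ge1$.

Apply the differential operator $\Pi(\partial_\xi)$ to $Z^L$, one factor at a time.
If $Q$ is a linear combination of $e^{\xi\cdot s}$ with $s\in B_{L-j}$, then
\[
(\partial_i-p_i)(Z^jQ)=Z^{j-1}\big(jQ\,\partial_iZ+Z\,\partial_iQ-p_iZQ\big).
\]
The bracket has exponents in $B_{L-j+1}$.
The $\ell^1$-norm of its coefficients is at most $2LZ(0)\le90L$ times that of $Q$.
Absorbing any spare powers of $Z$, we obtain
\[
\sum_p\Pi(p)K_L(p)e^{\xi\cdot p}=\Pi(\partial_\xi)Z^L=Z^{L-J}\sum_{s\in B_J}Q_se^{\xi\cdot s},\qquad\sum_s|Q_s|\le(90L)^J.
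\]
Comparing coefficients and summing against $d$ gives
\[
\sum_sQ_s\big(\Phi(w)-\Phi(w')\big)_s=\sum_p\Pi(p)K_L(p)d(p)=\Pi(p^*)K_L(p^*)d(p^*).
\]
Since $|d(p^*)|\ge1/L$, the claim follows from Lemma~\ref{lem:types}.

For $1\le j<J$, let layer $L-J+j$ have one channel for each $s\in B_j$, holding the value $h_{L-J}(z+s)$.
Each channel needs a single weight equal to $1$, so this layer has norm $2j+1$.
Apply Lemma~\ref{lem:project} to the vectors $\Phi(w)$ and the targets $g(w)$.
Let layer $L$ compute the $M$ resulting neurons $\ReLU(\nu\cdot\Phi-\beta_i)$.
This is possible because $B_J=B_{J-1}+T$, and the layer has norm at most $(2J+1)\sqrt M$.
The output coefficients satisfy $\|a'\|\le4M^{5/2}L^{Cr}$.
Finally, $\|k'\|\le(1+9/L)\|k\|$ gives $\|k'\|^{L-J}\le e^93^J\|k\|^L$.
Multiplying these bounds proves the lemma.
\end{proof}

We use two operations on a network made of these layers and a head.

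\myparagraph{Doubling}
Suppose that $k$ is symmetric. Keep the first $L-2r$ layers.
Run the rest of the network in parallel with its flipped copy, and average the two outputs.
This gives a GCNN in which $P_j=1$ on the first $L-2r$ layers and the later $P_j$ swap the two copies.
It computes $\frac12(f_\theta(x)+f_\theta(\tau x))$.
The widths at most double, and the product of the layer norms grows by at most $2^{r+1}$.

\myparagraph{Balancing}
Let $G=\|a\|\|U\|\prod_j\|W_j\|$ be positive.
Rescale the $L+2$ layers by positive factors with product $1$ so that their norms become equal, and rescale the biases accordingly.
This preserves the function and the constraints \eqref{eq:gcnn}, and gives $\|\theta\|^2=(L+2)G^{2/(L+2)}$.
If $G=0$, the function is constant and we set all weights to zero.

\begin{proof}[Proof of Proposition~\ref{prop:interp}]
Let $n=|X|$, and note that $\varepsilon(X)\le1/2$ implies $2r<L$.
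The $A(k)$-histograms of images with opposite labels differ by at least $N^{-2}$ in some entry.
Apply Lemma~\ref{lem:project} to these histograms and the labels.
The vector $\nu$ assigns a value in $[-1,1]$ to each pattern on $A(k)$, and so defines a function $g$ of windows.
If $\bar g(x)$ is the mean of $g$ over the windows of $x$, then
\[
y(x)=a_0+\sum_{i=1}^na_i\ReLU\big(\bar g(x)-\beta_i\big),\qquad|a_i|\le4n^2N^2.
\]
Apply Lemma~\ref{lem:window} to $g$ and the at most $nN^2$ windows occurring in $X$.
Then $\bar g(x)=a'\cdot\bar h(x)+a_0'$.
So the displayed formula is a head in which $U$ has $n$ rows, all equal to $a'$.
The product of the layer norms satisfies
\[
G\le\|k\|^L(nNL^r)^C=\|k\|^Le^{CL\varepsilon(X)}.
\]
Balancing gives the claim for CNNs.
For GCNNs we double before balancing. The doubled network still interpolates because $X$ is augmented.
\end{proof}

\section{Most layers of an optimal network are determined by the profile}
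\label{app:rigid}

Here we prove the equality in Theorem~\ref{thm:criterion}(b).
For a kernel $\kappa$ and a given layer size, let $\mathcal R_\kappa$ be the set of layers of the form
\[
W[t]=\kappa_t\,\sigma_1^{t_1}\sigma_2^{t_2}\,V,\qquad\sigma_1,\sigma_2\in\{-1,1\},\quad V\text{ real},\quad\|V\|=1.
\]
The sign pattern is unchanged by $\tau$, so every such layer satisfies $\|W-\tau W\|=\|\kappa-\tau\kappa\|$.

\begin{lemma}\label{lem:rigid}
Fix a kernel $\kappa$ with positive entries, $\xi\in\R^2$ and $\delta>0$.
There is $\gamma>0$, independent of the widths, such that $\|k_j-\kappa\|\le\gamma$ and $M_j(\xi)\ge Z_\kappa(\xi)-\gamma$ together imply $\dist(W_j,\mathcal R_\kappa)<\delta$.
\end{lemma}

\begin{proof}
We drop the index $j$. Implied constants depend only on $\kappa$ and $\xi$.
Let $\omega$ attain the maximum in \eqref{eq:psi}.
The top singular vectors give a complex matrix $V_0$ with $\|V_0\|=1$ and
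\[
M(\xi)=\sum_te^{\xi\cdot t}\operatorname{Re}\langle e^{i\omega\cdot t}W[t],V_0\rangle.
\]
The numbers $k_t-\operatorname{Re}\langle e^{i\omega\cdot t}W[t],V_0\rangle$ are nonnegative.
Their sum with weights $e^{\xi\cdot t}$ is $Z_k(\xi)-M(\xi)=O(\gamma)$. Therefore
\[
\|e^{i\omega\cdot t}W[t]-k_tV_0\|^2=2k_t\big(k_t-\operatorname{Re}\langle e^{i\omega\cdot t}W[t],V_0\rangle\big)=O(\gamma).
\]
Taking $t=0$ shows that the real matrix $V=W[0]/\|W[0]\|$ is within $O(\sqrt\gamma)$ of $V_0$.
Hence $W[t]=\kappa_te^{-i\omega\cdot t}V+O(\sqrt\gamma)$ for all $t$.
Taking imaginary parts at $t=(1,0)$ and $t=(0,1)$ gives $\sin\omega_1,\sin\omega_2=O(\sqrt\gamma)$.
So $e^{-i\omega_1}$ and $e^{-i\omega_2}$ are within $O(\sqrt\gamma)$ of signs, and $\dist(W,\mathcal R_\kappa)=O(\sqrt\gamma)$.
\end{proof}

Let $\theta_L$ be optimal, with $\limsup c(X_L)<1/3$.
The mean profiles are bounded, so it suffices to treat a subsequence along which $\bar k\to\kappa$.
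By \eqref{eq:concentration},
\begin{equation}\label{eq:limit}
c(X_L)\to\|\kappa\|^2\in[\tfrac19,\tfrac13),\qquad\frac1L\sum_j\|k_j-\kappa\|^2\to0.
\end{equation}
By Lemma~\ref{lem:shape}(ii), $S(\kappa)\subset[-1+\delta_0,1-\delta_0]^2$ for some $\delta_0>0$.

\myparagraph{Step 1: no smaller kernel covers what the networks see}
Along any further subsequence, put $\psi=\limsup\psi_{\theta_L}\le Z_\kappa$ and
\[
S^*=\{v:e^{\xi\cdot v}\le\psi(\xi)\text{ for all }\xi\}.
\]
This is a compact subset of $S(\kappa)$.
We claim that no kernel $\kappa'$ with $\|\kappa'\|<\|\kappa\|$ has $S^*\subset\operatorname{int}S(\kappa')$.

Otherwise, each point $v$ of the compact set $[-1,1]^2\setminus\operatorname{int}S(\kappa')$ has some $\xi$ with $\psi(\xi)<e^{\xi\cdot v}$.
By compactness, there are finitely many vectors $\xi$ and one $\eta>0$ such that, for large $L$, each such $v$ satisfies $\psi_{\theta_L}(\xi)\le e^{-\eta+\xi\cdot v}$ for one of them.
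Since $\theta_L$ fits $X_L$, Lemma~\ref{lem:blind} shows that $\kappa'$ separates $X_L$ for large $L$.
This contradicts \eqref{eq:limit}.

\myparagraph{Step 2: all entries of $\kappa$ are positive}
Suppose that the set $T_0$ of zero entries is nonempty.
For $0<s\le1$, let $\kappa^s$ be obtained from $\kappa$ by setting these entries to $s$.
For $v\in S(\kappa)$ and any $\xi$,
\[
Z_{\kappa^s}(\xi)e^{-\xi\cdot v}=Z_\kappa(\xi)e^{-\xi\cdot v}+s\sum_{t\in T_0}e^{\xi\cdot(t-v)},
\]
and the first term on the right is at least $1$.
Choose $\rho>0$ with $\kappa_te^{\delta_0\rho}\ge2$ for all $t\notin T_0$.
If $|\xi|_1\le\rho$, then the second term is at least $se^{-2\rho}$.
If $|\xi|_1>\rho$, then some corner tap $t$ has $\xi\cdot(t-v)\ge\delta_0\rho$.
In that case the second term is at least $s$ if $t\in T_0$, and the first is at least $2$ if $t\notin T_0$.
So the sum is always at least $1+se^{-2\rho}$.

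It follows that $\kappa'=\kappa^s/(1+se^{-2\rho}/2)$ has $I_{\kappa'}>0$ on $S(\kappa)$.
By Lemma~\ref{lem:shape}(iv), $S(\kappa)\subset\operatorname{int}S(\kappa')$.
But $\|\kappa^s\|^2\le\|\kappa\|^2+9s^2$, so $\|\kappa'\|<\|\kappa\|$ for small $s$.
This contradicts Step 1.

\myparagraph{Step 3: the layers approach $\mathcal R_\kappa$}
Let $d_j=\dist(W_j,\mathcal R_\kappa)$, and note that $d_j\le2\|\kappa\|+\|k_j-\kappa\|$.
Suppose that $\frac1L\sum_jd_j^2$ does not tend to zero.
By \eqref{eq:limit}, there are then $\beta,\delta>0$ and a further subsequence along which at least $\beta L$ layers have $d_j\ge\delta$.

Fix $\xi$ and take $\gamma$ from Lemma~\ref{lem:rigid}.
All but $o(L)$ of these layers have $\|k_j-\kappa\|\le\gamma$, and hence $M_j(\xi)<Z_\kappa(\xi)-\gamma$.
For the remaining layers we use $M_j(\xi)\le Z_{k_j}(\xi)$.
The AM--GM inequality and \eqref{eq:limit} give $\psi(\xi)\le Z_\kappa(\xi)-\beta\gamma$.
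Thus $\psi(\xi)<Z_\kappa(\xi)$ for every $\xi$.

For $v\in S^*$, the infimum defining $I_\kappa(v)$ is attained at some $\xi$, by Step 2 and Lemma~\ref{lem:shape}(iv).
There we have $e^{\xi\cdot v}\le\psi(\xi)<Z_\kappa(\xi)$, so $I_\kappa(v)>0$.
By continuity and compactness, $S^*\subset\operatorname{int}S(e^{-\eta}\kappa)$ for some $\eta>0$.
This contradicts Step 1. Hence $\frac1L\sum_jd_j^2\to0$.

\myparagraph{Conclusion}
Replace each $W_j$ by $(W_j+\tau W_j)/2$. The result is a GCNN with all $P_j=I$.
By Step 3, its squared distance from $\theta_L$ is
\[
\tfrac14\sum_j\|W_j-\tau W_j\|^2=\tfrac L4\big(\|\kappa-\tau\kappa\|^2+o(1)\big).
\]
Since $\|\theta_L\|^2=L(\|\kappa\|^2+o(1))$, we get $\Delta(\theta_L)\le\alpha(\kappa)+o(1)=\alpha(\bar k)+o(1)$. \qed

\section{Proof of Lemma~\ref{lem:pairs}}
\label{app:pairs}

We treat the two kernels together.
Let $H$ be the group $\{\pm I\}$ or the group $\{\pm I,\pm\tau\}$.
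Let $g_\xi\in\R^T$ be the orthogonal projection of $(e^{\xi\cdot t})_t$ onto the $H$-invariant vectors.
Its entries are $\cosh(\xi\cdot t)$ in the first case and $\cosh(\xi_1t_1)\cosh(\xi_2t_2)$ in the second.
Since $\|g_\xi\|\ge e^{|\xi|_1}/4$, the function $e^{2\xi\cdot v}/\|g_\xi\|^2$ has a maximizer.
Fix one, call it $\xi$, and put
\[
\kappa=e^{\xi\cdot v}g_\xi/\|g_\xi\|^2.
\]
This defines $\kappa_v$ and $\kappa_v^\tau$ in the two cases. They are positive and have the stated norms.

(i) By $H$-invariance, $Z_\kappa(\xi)=\langle\kappa,g_\xi\rangle=e^{\xi\cdot v}$.
The first-order condition for the maximizer is $\sum_tg_\xi(t)e^{\xi\cdot t}\,t=\|g_\xi\|^2v$, which says that $\nabla\log Z_\kappa(\xi)=v$.
Since $\log Z_\kappa$ is convex, $I_\kappa(v)=0$. By symmetry, $I_\kappa(-v)=0$ as well.
The claim about $p$ follows from Lemma~\ref{lem:shape}(iv) and the identity $I_{s\kappa}=I_\kappa+\log s$.

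(ii) If $k$ sees $p$, then $(z\pm p)/L\in S(k)$ for some $z$. Therefore
\[
\tfrac12\big(Z_k(\xi)+Z_k(-\xi)\big)\ge\big(Z_k(\xi)Z_k(-\xi)\big)^{1/2}\ge e^{\xi\cdot p/L}.
\]
The left side equals $\langle k,g_\xi\rangle$ in the first case, and also in the second case if $k$ is symmetric.
Hence $\langle k,\kappa\rangle\ge\|\kappa\|^2e^{\xi\cdot(p/L-v)}\ge\|\kappa\|^2-C_v/(2L)$.
Expanding $\|k-\kappa\|^2$ gives both claims.

(iii) In the first case, if $\xi_i=0$ then $\kappa_v$ is even in $t_i$, and so $v_i=\partial_i\log Z_{\kappa_v}(\xi)=0$.
Thus $v_1v_2\ne0$ implies $\xi_1\xi_2\ne0$.
Then $\cosh(\xi_1+\xi_2)\ne\cosh(\xi_2-\xi_1)$, so $\kappa_v$ is not symmetric.
Applying (ii) to $(1+C_v/L)\kappa_v^\tau$ and letting $L\to\infty$ gives $c_v^\tau\ge c_v+\|\kappa_v^\tau-\kappa_v\|^2>c_v$.

(iv) We have $c^\tau_v=\varphi(v_1)\varphi(v_2)$, where $\varphi(b)=\max_se^{sb}/(2+\cosh s)$.
The function $\varphi$ is even, continuous on $(-1,1)$ and nondecreasing in $|b|$.
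Since $2+\cosh s\ge2+e^s/2\ge2e^{s/2}$, we have $\varphi(1/2)\le1/2$. This proves the first claim.
Next,
\[
2\sum_t\cosh^2(\xi\cdot t)=9+(1+2\cosh2\xi_1)(1+2\cosh2\xi_2).
\]
So if $v_2=0$, both maxima are attained with $\xi_2=0$, and $c_v=c_v^\tau=\varphi(v_1)/3$.
Finally $\varphi(0)=1/3$, while the choice $s=2$ shows that $\varphi(b)>1$ for $b$ near $1$. \qed

\section{Proof of Theorem~\ref{thm:samples}}
\label{app:samples}

Constants may now depend on the fixed vectors $v$ and $v'$.
Flips and translations preserve the list of pieces of an image in the support of $\mu$. This proves the invariance claims.
Each window meets at most one piece, so the pieces contribute additively to the pooled features.
Thus $\bar h$ is an affine function of $(u,u')$ for every CNN.

Let $X$ be the augmented sample.
With probability at least $1-n^22^{-L}$, the sampled vectors $u$ are pairwise distinct and so are the sampled vectors $u'$.
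We work on this event. We repeatedly compare a minimizer $\theta$ of \eqref{eq:objective} with an interpolating network $\theta_0$ from the same class, padded with zero channels to width $m$.
This gives $\|\theta\|\le\|\theta_0\|$ and a total squared training error of at most $\lambda\|\theta_0\|^2$.

\myparagraph{The lower bounds}
Let $\delta>0$ be the smaller of the two gaps in \eqref{eq:order}.
Consider first the GCNN with label $y$.
The symmetric kernel $(1+C/L)\kappa^\tau_{v'}$ sees $p'$.
Its histograms therefore determine $u'$, so it separates $X$.
We have $\varepsilon(X)\le\gamma+o(1)$.
For small enough $\gamma$, Proposition~\ref{prop:interp} shows that every minimizer satisfies $\|\theta\|^2\le L(c_{v'}+\delta/3)$.

Choose a fixed $\eta>0$, depending only on $\delta$, such that this implies $\|e^\eta\bar k\|^2\le c_v^\tau-\delta/2$.
The kernel $e^\eta\bar k$ is symmetric, so by Lemma~\ref{lem:pairs}(ii) it sees neither $p$ nor $\tau p$.
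All images with the same $u'$ are then equivalent for this kernel.
By Lemma~\ref{lem:blind}, changing $u_1$ changes $f_\theta$ by at most $\zeta=90L^3e^{-\eta L}$.
Averaging over $u_1=\pm1$ with all other bits fixed shows that the test error is at least $1-\zeta$.
For $\gamma<\eta$ and large $L$, this is at least $1-e^{-\gamma L}$.

For the CNN with label $y'$, use the kernel $(1+C/L)\kappa_v$ instead. Its histograms determine $u$.
Every minimizer now has $\|e^\eta\bar k\|^2\le c_{v'}-\delta/2$, so $e^\eta\bar k$ does not see $p'$.
The same argument applies to the bit $u_1'$.

\myparagraph{The upper bounds}
Consider first the CNN with label $y$.
Let $g(w)=1$ if $w(p)=w(-p)=1/L$, and $g(w)=0$ otherwise.
Then $y=2N^2\ReLU(\bar g)-1$, where $\bar g$ is the mean of $g$ over windows.
Every window has at most two dots, so the number of distinct windows in $X$ is at most $\min(2nN^2,L^C)$.
Apply Lemma~\ref{lem:window} with $r=2$ and $k=(1+C/L)\kappa_v$, add a head with one neuron, and balance.
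This gives an interpolant, so every minimizer satisfies
\[
\|\theta\|^2\le Lc_v+C\log L
\]
and has total squared training error at most $1/4$. Neither bound depends on $n$.

We now apply Lemma~\ref{lem:blind} with the negative value $\eta=-C'(\log L)/L$.
For a large enough constant $C'$, we have $\|e^\eta\bar k\|^2\le c_v-(\log L)/L$.
By Lemma~\ref{lem:pairs}(ii) and \eqref{eq:order}, this kernel sees none of $p$, $\tau p$ and $p'$.
All images in the support of $\mu$ are therefore equivalent for it, and the values of $\bar h$ on the support have diameter at most $L^C$.

For the GCNN with label $y'$, use $p'$ and $\kappa^\tau_{v'}$ in the construction, and double before balancing.
This gives $\|\theta\|^2\le Lc_{v'}+C\log L$ and $\|e^\eta\bar k\|^2\le c_{v'}-(\log L)/L$.
Since $\bar k$ is symmetric and $c_{v'}<c_v^\tau$, the kernel $e^\eta\bar k$ again sees none of the three pairs.
The same diameter bound follows.

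In both cases, write $s=(u,u')\in\{-1,1\}^d$ with $d=2L$.
The coefficient of each $s_i$ in the affine map $\bar h$ has norm at most $L^C$, and $\|a\|\|U\|\le L$. Hence
\[
f_\theta(s)=a_0+\sum_ia_i\ReLU(V_i\cdot s+\beta_i),\qquad\sum_i|a_i|\|V_i\|\le L^C.
\]
A neuron with $|\beta_i|>\sqrt d\,\|V_i\|$ is always on or always off.
So after changing $a_0$ we may assume $|\beta_i|\le\sqrt d\,\|V_i\|$.
Since $|f_\theta|\le3/2$ at a training point, it follows that
\[
|a_0|+\sum_i|a_i|\,\|(V_i,\beta_i)\|\le\Lambda,\qquad\Lambda=L^C.
\]

The class of all functions satisfying this inequality does not depend on the sample or on the width.
It is bounded by $\Lambda\sqrt{d+1}$, and by the contraction inequality its Rademacher complexity is at most $C\Lambda\sqrt{(d+1)/n}$.
The standard Rademacher bound \cite{bm} then says that, with probability at least $1-e^{-L}$, the mean squared test error of every function in the class exceeds its mean squared error on the $n$ samples by at most
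\[
C\Lambda^2(d+1)\sqrt{(1+L)/n}.
\]
The mean training error is at most $1/(4n)$, so the test error is at most $L^C/\sqrt n$.
The total failure probability is at most $n^22^{-L}+2e^{-L}$, which is below $e^{-\gamma L}$ for small $\gamma$ and large $L$. \qed

\end{document}
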